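\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\bflam}{\boldsymbol{\lambda}}
\newcommand{\Fb}{\overline F}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Regularly varying busy periods in a multiclass queue: a proof by moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

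\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the busy period tail asymptotics of Ernst, Asmussen and Hasenbein for a subcritical multiclass queue whose Poisson arrival rates depend on the class in service. As in their theorem, the service time tails are asymptotically non-negative multiples of a regularly varying tail with finite mean. Capping all service times at $2x$ does not alter the event that the busy period exceeds $x$. The moments of the capped busy period obey a recursion in which one term dominates, and Karamata's theorem and the method of moments then give the exact asymptotics. All indices $\alpha\ge1$ and any number of classes are treated at once. We conclude with an extension to intermediate regular variation.
\end{abstract}
Keywords: Busy periods; method of moments; multiclass queues; multitype branching processes; regular variation.

\section{Introduction}

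We consider the single-server queue of Ernst et al.~\cite{EAH}, in which the class being served determines the rates at which new jobs arrive. Our subject is the principal result on its busy period, Theorem 15 of~\cite{EAH}. Suppose that arrivals are Poisson, the queue is subcritical, and the service time tails are asymptotically multiples of a regularly varying tail $\Fb$ with finite mean. Then the busy period $B_i$ started by a class $i$ job satisfies $\Prob(B_i>x)\sim d_i\Fb(x)$, with explicit constants $d_i$. For one class this goes back to de Meyer and Teugels~\cite{MT} (see Zwart~\cite{Zwart} and Jelenkovi\'c and Mom\v{c}ilovi\'c~\cite{JM} for wider classes of tails, and Foss et al.~\cite{FMY} for generalised Jackson networks).

The proof in~\cite{EAH} checks the hypotheses of a more general fixed-point theorem of Asmussen and Foss~\cite{AF}, where the difficulty lies. That theorem is first proved for one class, using the result of Foss and Zachary~\cite{FZ} on the maximum of a stopped random walk. The other classes are then eliminated one at a time. This requires uniform large deviation estimates for sums, tail asymptotics for multivariate random sums, and a proof that each elimination preserves multivariate regular variation.

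Our proof uses none of these ingredients, and it does not treat upper and lower bounds separately. It rests on two observations. The first is that capping the service times at $y$ leaves the busy period unchanged below $y$. The second is that each high moment of the capped busy period is, to first order, a linear combination of the corresponding moments of the capped service times. This takes only H\"older's inequality. Two textbook facts, stated in Section~\ref{sec:tail}, finish the argument.

The closest methods in the literature are Tauberian. They expand or differentiate the Laplace transform equation near the origin and isolate the leading terms; see~\cite{MT} and, for Poisson clusters with non-integer index, Baeriswyl et al.~\cite{BCW}. Proposition~\ref{prop:mom} below is a counterpart of that computation, with a cap in place of the exponential weight. Truncation is a standard device for heavy tails, and Blanchet et al.~\cite{BLWZ} combine pruned multitype trees with concentration inequalities. Moment recursions are also well known (see Tak\'acs~\cite{Takacs} for busy periods and Privault~\cite{Privault} for Poisson clusters). The step that we have not found in earlier work is to read the exact tail off the capped moments.

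The paper is organized as follows. Section~\ref{sec:model} fixes the model. Section~\ref{sec:fluid}, which is not used later, derives the fluid stability criteria of~\cite{EAH} from one identity and corrects the hypotheses for instability. Section~\ref{sec:branch} introduces the capped family tree. Section~\ref{sec:busy} proves the main theorem, and Section~\ref{sec:conc} concludes.

\section{The queueing model}\label{sec:model}

There are $K$ classes, and one job is served at a time. Service times are independent. Those of class $i$ are distributed as $S_i$, with tail $\Fb_i(x)=\Prob(S_i>x)$ and mean $m_i\in(0,\infty)$. Class $j$ jobs arrive at rate $\lambda_{ij}\ge0$ while a class $i$ job is served, and at rate $\lambda_{0j}\ge0$ while the server is idle. Outside Section~\ref{sec:fluid}, the arrivals are Poisson. The server works whenever a job is present, and an interrupted service resumes where it stopped.

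Let $\bfM$ be the matrix with entries $M_{ij}=m_i\lambda_{ij}$, and let $\rho$ be its spectral radius. Write $\bfm=(m_i)$ and $\bflam_0=(\lambda_{0j})$ as column vectors. When $\rho<1$, put
\begin{equation}\label{eq:const}
\bfU=\sum_{g=0}^\infty\bfM^g=(\bfI-\bfM)^{-1},\qquad
\bfb=\bfU\bfm,\qquad
\gamma_i=1+\sum_{j=1}^K\lambda_{ij}b_j .
\end{equation}
We shall see that $b_i$ is the mean busy period, so $\gamma_i$ is the constant $1+\beta_i$ of~\cite{EAH}. Irreducibility of $\bfM$ is assumed only where stated.

\section{Stability results for the fluid model}\label{sec:fluid}

A solution of the fluid model of~\cite{EAH} consists of fluid levels $\bfQ(t)\ge\bfzero$, departures $\bfD(t)$ and idle time $Y(t)$ such that
\[
\bfQ(t)=\bfQ(0)+(\bfM^\top-\bfI)\bfD(t)+Y(t)\bflam_0,\qquad
\bfm^\top\bfD(t)+Y(t)=t .
\]
Here $\bfD$ and $Y$ are non-decreasing and start at zero, and $Y$ is constant on any interval on which $\bfQ\ne\bfzero$. The two equations make all these functions continuous.

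\begin{proposition}\label{prop:fluid}
Every fluid solution has the following properties.
\begin{enumerate}
\item[\rm(i)] If $\rho<1$, then $\bfQ(t)=\bfzero$ for all $t\ge\bfb^\top\bfQ(0)$.
\item[\rm(ii)] If $\rho=1$, $\bfM$ is irreducible and $\bfQ(0)=\bfzero$, then $\bfQ\equiv\bfzero$.
\item[\rm(iii)] If $\rho>1$, $\bfM$ is irreducible and $\bflam_0\ne\bfzero$, then $\bfQ(t)\ne\bfzero$ for all $t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For any vector $\bfw$, the function $f=\bfw^\top\bfQ$ satisfies
\[
f(t)=f(0)+(\bfM\bfw-\bfw)^\top\bfD(t)+\bfw^\top\bflam_0\,Y(t).
\]
For (i), take $\bfw=\bfb$, which is strictly positive and has $\bfM\bfb-\bfb=-\bfm$. Then $f$ has slope $-1$ wherever it is positive. Otherwise take a strictly positive Perron--Frobenius vector, $\bfM\bfw=\rho\bfw$. In (ii), $f$ starts at zero and is constant on intervals where it is positive, so it vanishes. In (iii), $f(t)\ge\delta\bigl(\bfm^\top\bfD(t)+Y(t)\bigr)=\delta t$, where $\delta>0$ is the least of $\bfw^\top\bflam_0$ and the numbers $(\rho-1)w_i/m_i$.
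\end{proof}

\begin{remark}
Parts (i) and (ii) are the arguments of~\cite{EAH} in condensed form. Part (iii) avoids their lemma on $\mathcal M$-matrices. Their Theorem 4 asserts weak instability when $\rho>1$ and no row of $\bfM$ vanishes, but further hypotheses are needed. If $\bflam_0=\bfzero$, permanent idling gives a solution with $\bfQ\equiv\bfzero$. If $\bfM=\mathrm{diag}(1,2)$, so does $\bfD(t)=(t/m_1,0)^\top$, $Y\equiv0$.
\end{remark}

\section{Branching process connection}\label{sec:branch}

From now on $\rho<1$. We use the classical family tree of a busy period, as in~\cite{EAH}. Independently for each job of class $i$, take a service time and $K$ independent Poisson processes with rates $\lambda_{i1},\dots,\lambda_{iK}$, which run while that job is served. Their points are its children. Since the server does not idle, $B_i$ is the total service time in the tree grown from one class $i$ job. Generation $g$ contains on average $(\bfM^g)_{ij}$ jobs of class $j$, so $\Exp B_i=b_i$.

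Fix $y>0$. In the \emph{capped} tree, every service time $S$ is replaced by $S\wedge y=\min(S,y)$. Children born in the removed part of a service are deleted, with all their descendants. Let $\widehat B_i$ be the total service time in the capped tree. It is the busy period of the same model with service times $S_j\wedge y$. The dependence on $y$ is left implicit.

\begin{lemma}\label{lem:cap}
If $x<y$, then $\Prob(B_i>x)=\Prob(\widehat B_i>x)$.
\end{lemma}

\begin{proof}
If no service time in the original tree exceeds $y$, then $B_i=\widehat B_i$. Otherwise, choose a job with service time above $y$ in the earliest possible generation. None of its ancestors is affected by the cap, so it belongs to both trees. Hence $B_i$ and $\widehat B_i$ are both at least $y$.
\end{proof}

\section{Busy period results}\label{sec:busy}

\subsection{Moments of the capped busy period}

For integers $n\ge1$, define
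\[
\sigma_{i,n}=\Exp(S_i\wedge y)^n,\qquad
u_{i,n}=\Exp\widehat B_i^{\,n},\qquad
\kappa_{i,n}=\ind\{n=1\}+\sum_{j=1}^K\lambda_{ij}u_{j,n}.
\]
Let $\widehat M_{ij}=\sigma_{i,1}\lambda_{ij}\le M_{ij}$ and $\widehat\bfU=\sum_{g\ge0}\widehat\bfM^g$. As for the uncapped tree, $u_{i,1}=\sum_j\widehat U_{ij}\sigma_{j,1}$. By monotone convergence,
\begin{equation}\label{eq:first}
\widehat\bfU\to\bfU\quad\text{and}\quad\kappa_{j,1}\to\gamma_j
\qquad\text{as }y\to\infty .
\end{equation}
Let $\Pi_n$ be the set of partitions of $\{1,\dots,n\}$. We write $|\pi|$ for the number of blocks of a partition $\pi$, and $|A|$ for the size of a block $A$.

\begin{lemma}\label{lem:rec}
All moments $u_{i,n}$ are finite, and for $n\ge2$,
\begin{equation}\label{eq:rec}
u_{i,n}=\sum_{j=1}^K\widehat U_{ij}
\sum_{\pi\in\Pi_n,\ |\pi|\ge2}\sigma_{j,|\pi|}\prod_{A\in\pi}\kappa_{j,|A|}.
\end{equation}
\end{lemma}

\begin{proof}
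Let a superscript $(g)$ mean that only the first $g$ generations are counted, so that $u^{(0)}_{i,n}=0$. Given that the root has capped service time $s$, the total over the first $g+1$ generations is $s$ plus $K$ independent compound Poisson sums. The $j$th sum has Poisson$(\lambda_{ij}s)$ terms, whose moments are $u^{(g)}_{j,n}$. The conditional $n$th cumulant of the total is therefore $s\kappa^{(g)}_{i,n}$. Express moments through cumulants and average over $s$. By induction on $g$, all the moments are finite and
\[
u^{(g+1)}_{i,n}=\sum_{\pi\in\Pi_n}\sigma_{i,|\pi|}\prod_{A\in\pi}\kappa^{(g)}_{i,|A|}.
\]
For $n\ge2$, the one-block partition contributes $\sum_j\widehat M_{ij}u^{(g)}_{j,n}$. Call the sum of the other terms $R_i^{(g)}$; it involves $u^{(g)}_{j,l}$ only for $l<n$. Iterating,
\[
u^{(g+1)}_{i,n}=\sum_{h=0}^{g}\sum_{j=1}^K(\widehat\bfM^h)_{ij}R_j^{(g-h)} .
\]
Let $g\to\infty$. Monotone convergence and induction on $n$ give both \eqref{eq:rec} and finiteness.
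\end{proof}

\begin{example}
For $n=2$, the inner sum in \eqref{eq:rec} has the single term $\sigma_{j,2}\kappa_{j,1}^2$. With $K=1$ and $y\to\infty$ we recover the $M/G/1$ formula $\Exp B^2=\Exp S^2/(1-\rho)^3$.
\end{example}

The next result says that, when the $k$th moments grow with $y$, only the partition into singletons matters.

\begin{proposition}\label{prop:mom}
Fix an integer $k\ge2$. Suppose that $r=r(y)\to\infty$ and $\sigma_{j,k}=O(r^{k-1})$ for every $j$, as $y\to\infty$. Then
\begin{equation}\label{eq:mom}
\Exp\widehat B_i^{\,k}=\sum_{j=1}^KU_{ij}\,\gamma_j^k\,\sigma_{j,k}+o(r^{k-1}).
\end{equation}
\end{proposition}

\begin{proof}
Let $1<l<k$ and $\theta=(l-1)/(k-1)$, so that $l=(1-\theta)+\theta k$. For any $a>0$, H\"older's inequality on the event $\{S_j>a\}$ gives
\[
\sigma_{j,l}\le a^l+\Exp[S_j;S_j>a]^{1-\theta}\,\sigma_{j,k}^{\theta}.
\]
Here $\sigma_{j,k}^\theta=O(r^{l-1})$. Divide by $r^{l-1}$, let $y\to\infty$, and then let $a\to\infty$. Since $\Exp S_j<\infty$, we obtain
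\begin{equation}\label{eq:small}
\sigma_{j,l}=o(r^{l-1}),\qquad 1<l<k .
\end{equation}

We claim that $\kappa_{j,n}=O(r^{n-1})$ for all $j$ and $1\le n\le k$. For $n=1$ this follows from \eqref{eq:first}. If it holds for orders below $n$, a partition with $l\ge2$ blocks contributes
\begin{equation}\label{eq:term}
\sigma_{j,l}\prod_{A\in\pi}O(r^{|A|-1})=\sigma_{j,l}\,O(r^{n-l})
\end{equation}
to the inner sum in \eqref{eq:rec}. This is $O(r^{n-1})$, by \eqref{eq:small} if $l<k$ and by hypothesis if $l=k$. The claim follows.

Now take $n=k$. By \eqref{eq:small} and \eqref{eq:term}, every term with $l<k$ is $o(r^{k-1})$. The only other term is $\sigma_{j,k}\kappa_{j,1}^k$, and \eqref{eq:first} gives \eqref{eq:mom}.
\end{proof}

\subsection{Busy period asymptotics}\label{sec:tail}

A distribution $F$ on $[0,\infty)$ is regularly varying with index $\alpha$ if $\Fb(tx)/\Fb(x)\to t^{-\alpha}$ as $x\to\infty$, for every $t>0$. A finite mean forces $\alpha\ge1$. We use two standard facts.

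\emph{Karamata's theorem} (Bingham et al.~\cite[Proposition 1.5.8]{BGT}). For such $F$ and $k>\alpha$, as $x\to\infty$,
\begin{equation}\label{eq:kar}
\int_0^xv^{k-1}\Fb(v)\,\dd v\sim\frac{x^k\Fb(x)}{k-\alpha}\to\infty .
\end{equation}

\emph{The method of moments} (Billingsley~\cite[Theorems 30.1 and 30.2]{Bill}). Let $\eta_y$ and $\eta$ be finite measures on $[0,\infty)$, with $\eta$ of bounded support. If $\int t^n\,\eta_y(\dd t)\to\int t^n\,\eta(\dd t)$ for $n=0,1,\dots$, then $\eta_y\to\eta$ weakly. Hence $\int f\,\dd\eta_y\to\int f\,\dd\eta$ for every bounded measurable $f$ that is continuous $\eta$-almost everywhere. (Normalizing reduces this to probability measures, except when $\eta=0$, where it is trivial.)

\begin{theorem}[Ernst, Asmussen and Hasenbein]\label{thm:main}
Let $\rho<1$, and let $F$ be regularly varying with finite mean. Suppose that
\begin{equation}\label{eq:hyp}
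\lim_{x\to\infty}\frac{\Fb_j(x/\gamma_j)}{\Fb(x)}=c_j\in[0,\infty),\qquad j=1,\dots,K.
\end{equation}
Then, for $i=1,\dots,K$,
\begin{equation}\label{eq:main}
\lim_{x\to\infty}\frac{\Prob(B_i>x)}{\Fb(x)}=d_i,
\qquad\text{where }d_i=\sum_{j=1}^KU_{ij}c_j .
\end{equation}
\end{theorem}

\begin{proof}
Fix $i$, and let $\alpha$ be the index of $F$. Define measures $\nu_y$ and $\nu$ on $(0,\infty)$ by their tails,
\[
\nu_y(t,\infty)=\frac{\Prob(\widehat B_i>ty)}{\Fb(y)},\qquad
\nu(t,\infty)=t^{-\alpha}\sum_{j=1}^KU_{ij}c_j\ind\{t<\gamma_j\}.
\]
The measure $\nu$ has bounded support. Since every $\gamma_j\ge1$, we have $\nu(t,\infty)=d_it^{-\alpha}$ for $0<t<1$.

Let $k>\alpha$ be an integer, so $k\ge2$. By \eqref{eq:hyp} and \eqref{eq:kar},
\[
\gamma_j^k\sigma_{j,k}
=k\int_0^{\gamma_jy}v^{k-1}\Fb_j(v/\gamma_j)\,\dd v
=\Bigl(\frac{k\,c_j\gamma_j^{k-\alpha}}{k-\alpha}+o(1)\Bigr)y^k\Fb(y).
\]
Thus Proposition~\ref{prop:mom} applies with $r^{k-1}=y^k\Fb(y)$, and
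\[
\int t^k\,\nu_y(\dd t)=\frac{\Exp\widehat B_i^{\,k}}{y^k\Fb(y)}
\ \longrightarrow\ \sum_{j=1}^KU_{ij}\frac{k\,c_j\gamma_j^{k-\alpha}}{k-\alpha}
=\int t^k\,\nu(\dd t).
\]
The last equality uses $\int t^k\,\nu(\dd t)=k\int_0^\infty t^{k-1}\nu(t,\infty)\,\dd t$.

Fix an integer $p>\alpha$. We have shown that all moments of $t^p\nu_y(\dd t)$ converge to those of $t^p\nu(\dd t)$. Apply the method of moments with $f(t)=t^{-p}\ind\{t>1/2\}$, noting that $\nu$ has no atom at $1/2$. This gives $\nu_y(1/2,\infty)\to2^\alpha d_i$. Finally, Lemma~\ref{lem:cap} with $y=2x$ yields
\[
\frac{\Prob(B_i>x)}{\Fb(x)}=\nu_{2x}(1/2,\infty)\,\frac{\Fb(2x)}{\Fb(x)}
\ \longrightarrow\ d_i .\qedhere
\]
\end{proof}

\begin{remark}
Integer indices, the boundary case $\alpha=1$, and classes with $c_j=0$ are all included. If $\bfM$ is irreducible and some $c_j$ is positive, as in~\cite{EAH}, then every $d_i$ is positive and \eqref{eq:main} reads $\Prob(B_i>x)\sim d_i\Fb(x)$.
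\end{remark}

\subsection{A further application}

Proposition~\ref{prop:mom} makes no use of regular variation, and the same argument reaches the class of tails considered by Zwart~\cite{Zwart} for one class of jobs. A distribution $F$ is \emph{intermediate regularly varying} if $\Fb>0$ and
\begin{equation}\label{eq:irv}
\lim_{a\uparrow1}\limsup_{x\to\infty}\frac{\Fb(ax)}{\Fb(x)}=1 .
\end{equation}
In~\cite{AF} such tails are treated for $K=1$, while the multiclass theorem assumes regular variation.

\begin{theorem}
If $\rho<1$ and \eqref{eq:hyp} holds for an intermediate regularly varying $F$ with finite mean, then \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
By \eqref{eq:irv}, there is $q\ge1$ such that $\Fb(x/2)\le2^q\Fb(x)$ for all $x>0$. Hence $\Fb(ty)\le(2/t)^q\Fb(y)$ for $0<t\le1$. Also $\Fb_j\le C\Fb$ for some constant $C$, by \eqref{eq:hyp}. For integers $k>q$ it follows that $y^k\Fb(y)\to\infty$ and
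\[
\sigma_{j,k}=ky^k\int_0^1t^{k-1}\Fb_j(ty)\,\dd t=O\bigl(y^k\Fb(y)\bigr).
\]
Keep $\nu_y$ as before, and define $\widetilde\nu_y$ on $(0,\infty)$ by
\[
\widetilde\nu_y(t,\infty)=\frac1{\Fb(y)}\sum_{j=1}^KU_{ij}\,
\Prob\bigl(\gamma_j(S_j\wedge y)>ty\bigr).
\]
By Proposition~\ref{prop:mom}, the $k$th moments of $\nu_y$ and $\widetilde\nu_y$ differ by $o(1)$ for every integer $k>q$.

Fix an integer $p>q$. The measures $t^p\widetilde\nu_y(\dd t)$ have mass $O(1)$ and are carried by $[0,\max_j\gamma_j]$. Every sequence $y\to\infty$ therefore has a subsequence along which they converge weakly, with all moments, to some $\eta$. By the method of moments, $t^p\nu_y(\dd t)\to\eta$ along the same subsequence.

For fixed $0<t<1$, \eqref{eq:hyp} gives
\begin{equation}\label{eq:tilde}
\widetilde\nu_y(t,\infty)=\bigl(d_i+o(1)\bigr)\Fb(ty)/\Fb(y).
\end{equation}
Apply the portmanteau theorem to the open interval $\bigl(a/2,1/(2a)\bigr)$, where $1/2<a<1$. With \eqref{eq:tilde}, it gives
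\[
\eta\{1/2\}\le2^qd_i\Bigl(\limsup_{x\to\infty}\frac{\Fb(a^2x)}{\Fb(x)}-1\Bigr).
\]
Letting $a\uparrow1$ shows that $\eta\{1/2\}=0$. Integrating $t^{-p}\ind\{t>1/2\}$ now gives $\nu_y(1/2,\infty)-\widetilde\nu_y(1/2,\infty)\to0$ along the subsequence, and hence as $y\to\infty$. Put $y=2x$ and multiply by $\Fb(2x)/\Fb(x)\le1$. Then Lemma~\ref{lem:cap} and \eqref{eq:tilde} give \eqref{eq:main}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have proved the regularly varying busy period asymptotics of~\cite{EAH} in three steps. Firstly, a cap on the service times preserves the event of interest and makes every moment finite. Secondly, H\"older's inequality leaves one dominant partition in the moment recursion. Thirdly, the limiting moments belong to a measure of bounded support, and so they determine the tail. The argument also covers intermediate regular variation.

We have used the Poisson structure of the offspring, so the general fixed-point theorem of~\cite{AF} is not reproved here. The method also needs $\Fb(2x)$ to be comparable with $\Fb(x)$. It therefore does not settle the conjecture of~\cite{EAH} for other square-root insensitive tails, such as the lognormal.

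\begin{thebibliography}{99}

\bibitem{AF} S.~Asmussen and S.~Foss. Regular variation in a fixed-point problem for single- and multiclass branching processes and queues. \emph{Adv. Appl. Probab.} 50A (2018), 47--61. arXiv:1709.05140.

\bibitem{BCW} F.~Baeriswyl, V.~Chavez-Demoulin and O.~Wintenberger. Tail asymptotics and precise large deviations for some Poisson cluster processes. arXiv:2304.09705.

\bibitem{Bill} P.~Billingsley. \emph{Probability and Measure}, 3rd ed. Wiley, 1995.

\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie and J.~L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BLWZ} J.~Blanchet, R.~J.~A.~Laeven, X.~Wang and B.~Zwart. Tail asymptotics of cluster sizes in multivariate heavy-tailed Hawkes processes. arXiv:2503.01004.

\bibitem{MT} A.~de Meyer and J.~L.~Teugels. On the asymptotic behaviour of the distributions of the busy period and service time in $M/G/1$. \emph{J. Appl. Probab.} 17 (1980), 802--813.

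\bibitem{EAH} P.~A.~Ernst, S.~Asmussen and J.~J.~Hasenbein. Stability and busy periods in a multiclass queue with state-dependent arrival rates. \emph{Queueing Syst.} 90 (2018), 207--224. Theorem numbers refer to the arXiv version.

\bibitem{FMY} S.~Foss, M.~Miyazawa and L.~Yuan. Heavy-tail asymptotics for the length of a busy period in a Generalised Jackson Network. arXiv:2506.23310.

\bibitem{FZ} S.~Foss and S.~Zachary. The maximum on a random time interval of a random walk with long-tailed increments and negative drift. \emph{Ann. Appl. Probab.} 13 (2003), 37--53.

\bibitem{JM} P.~R.~Jelenkovi\'c and P.~Mom\v{c}ilovi\'c. Large deviations of square root insensitive random sums. \emph{Math. Oper. Res.} 29 (2004), 398--406.

\bibitem{Privault} N.~Privault. Recursive computation of the Hawkes cumulants. arXiv:2012.07256.

\bibitem{Takacs} L.~Tak\'acs. \emph{Introduction to the Theory of Queues}. Oxford University Press, 1962.

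\bibitem{Zwart} A.~P.~Zwart. Tail asymptotics for the busy period in the $GI/G/1$ queue. \emph{Math. Oper. Res.} 26 (2001), 485--493.

\end{thebibliography}

\end{document}
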